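# The Worst-Case Minimal Penalty for Stepwise Search under the Sparse Riesz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large the penalty of an information criterion must be, in the worst case, for forward addition followed by backward deletion to select the true Gaussian linear model with $p$ candidate variables and $n$ observations. Let $H$ be the logarithm of the number of models reachable by approximately optimal noiseless searches, plus their largest size and the size of the true model. Consider all problems with $H\le h$ and sufficiently strong signals that satisfy the sparse Riesz condition of order $RH\le p^{1-\tau}$, where $R$ exceeds a constant and $\tau>0$ is fixed. When $(\log p)^3=o(n)$, the penalty must exceed the Bonferroni level $2\log p-\log\log p$ by an amount of exact order $\min\{h,\sqrt{(\log p)/R}\}$, provided that this quantity diverges. For fixed $R$, the penalty $2\log p+C\sqrt{\log p}$ therefore works for every $h$, and the order of its second term cannot be reduced. The lower bound comes from a nearly orthogonal design on which two false variables are selected however strong the signal is. It shows that the criterion BICP of An, Huang, Yao and Zhang can fail with only $O(\log\log p)$ true variables.

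**Keywords:** backward deletion, BICP, extended BIC, forward addition, minimal penalty, selection consistency, sparse Riesz condition.

## 1 Introduction

A variable selection procedure with $p$ candidates has to reject the best of about $p$ irrelevant variables. This suggests a penalty near $2\log p$ per variable, as in Foster and George (1994). Penalties of this type give consistent selection when the criterion is minimized over all small models (Chen and Chen, 2008; Luo and Chen, 2013). In practice the minimization is replaced by a stepwise search, which ends at a model that it cannot improve by one more move. We ask how much extra penalty this replacement requires.

An, Huang, Yao and Zhang (2008), referred to below as AHYZ, studied forward addition followed by backward deletion with the penalty $2\log p$, which they call BICP. Their Theorem 3 proves consistency when the forward search has only $o(\sqrt{\log p})$ approximately optimal models to choose from. They ensure this by limiting the number $d$ of true variables to $d\log d\le(\log\log p)/2$. Their Theorem 2 allows more models, but raises the penalty by twice the logarithm of a bound on their number. They point out that these Bonferroni estimates are conservative, and they recommend the unadjusted penalty.

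We show that the $\log\log p$ restriction reflects a real failure. On a design with an arbitrarily small restricted isometry constant, BICP can be inconsistent with $d=O(\log\log p)$ at any large signal strength. The necessary adjustment then grows in proportion to the complexity $H$ of the search. However, if the sparse Riesz condition holds at an order that is a large multiple of $H$, the growth stops at the order $\sqrt{\log p}$. On the scale of $t$-statistics, the worst-case cost of stepwise search is thus a constant added to $\sqrt{2\log p}$.

The lower bound uses ties. The noise decides between equally good decoy variables, and these decisions bias the residual. The bias brings in two false variables, which keep each other significant after all the decoys have been deleted. For the upper bound we show that few variables can benefit from such a bias, and that no small group of false variables can support itself.

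Other analyses of greedy selection under sparse eigenvalue conditions use larger thresholds. Ing and Lai (2011) take a penalty of larger order than $\log p$. The thresholds of Zhang (2011) and Kozbur (2020) carry factors that depend on the eigenvalues. Wang (2009) uses the extended BIC for screening, where false variables are allowed. False selections by stepwise methods have been studied by Su (2018) for Gaussian designs and by Ke and Wang (2022) for blockwise designs. The term minimal penalty comes from Birgé and Massart (2007), who treat the risk of the global minimizer.

Two ingredients of our proofs are borrowed. Accumulating selection bias through many small correlations is the mechanism behind the lower bounds for post-selection inference in Berk et al. (2013) and Bachoc, Blanchard and Neuvial (2018). There the model is chosen by an adversary, whereas here it must be produced by the algorithm. The random rounding in Lemma 3 is a form of Maurey's empirical method (Pisier, 1981).

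Section 2 describes the model and the algorithm. Section 3 presents the example. Section 4 gives the upper bound and the resulting minimal penalty. The proofs are in the Appendix.

## 2 Methodology

### 2.1 Model

Let
$$y=\mu+\varepsilon,\qquad \mu=X\beta,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $X=(x_1,\dots,x_p)$ is deterministic and $\|x_j\|^2=n$. Put $\mathcal I=\{j:\beta_j\ne0\}$, $d=|\mathcal I|\ge1$ and $\beta_*=\min_{j\in\mathcal I}|\beta_j|$. Limits are taken as $n,p\to\infty$.

Fix constants $0<c_*<1<c^*$. The *sparse Riesz condition of order $s$* (Zhang and Huang, 2008) says that the eigenvalues of $X_J'X_J/n$ lie in $[c_*,c^*]$ whenever $|J|\le s$.

### 2.2 Algorithm

Let $P_J$ be the projection onto the span of $\{x_j:j\in J\}$. Put $P_J^\perp=I_n-P_J$ and $\mathrm{RSS}(J)=\|P_J^\perp y\|^2$. The criterion with penalty $\lambda$ is
$$\mathrm{IC}(J)=\log\{\mathrm{RSS}(J)/n\}+\lambda|J|/n .$$
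We say that $j\notin J$ *passes given $J$* if $\mathrm{IC}(J\cup\{j\})<\mathrm{IC}(J)$, that is, if
$$\mathrm{RSS}(J)-\mathrm{RSS}(J\cup\{j\})>(1-e^{-\lambda/n})\,\mathrm{RSS}(J).\tag{1}$$

*Stage I (forward addition).* Start from the empty model. Add the variable that lowers RSS the most, and repeat as long as this variable passes.

*Stage II (backward deletion).* Remove the variable whose removal raises RSS the least, and repeat as long as this variable does not pass given the others. Call the final model $\widehat{\mathcal I}$.

AHYZ admit the first variable without a test, which makes no difference to our results. Their BICP has $\lambda=2\log p$, and their adjusted BICP has $\lambda=2(1+\eta_0)\log p$. The extended BIC in their simulations has $\lambda=2\log p+\log n$. We write
$$\ell=\log p,\qquad \lambda_0=2\ell-\log\ell,\qquad \lambda=\lambda_0+a .$$
The largest of $p$ independent $\chi_1^2$ variables is $\lambda_0+O_P(1)$, so we consider only $a\ge0$. BICP corresponds to $a=\log\log p$.

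### 2.3 The cost of the search: heuristics

For $j\notin J$ let
$$\mu_{j|J}=\frac{|x_j'P_J^\perp\mu|}{\|P_J^\perp x_j\|},\qquad z_{j|J}=\frac{x_j'P_J^\perp\varepsilon}{\sigma\|P_J^\perp x_j\|},\qquad \mu_J^*=\max_{j\notin J}\mu_{j|J},$$
with $0/0=0$. Fix $\gamma\in(0,1)$. Following AHYZ, let $\mathscr C$ consist of the empty set and all models obtained from it by steps $J\to J\cup\{j\}$ with $\mu_{j|J}\ge(1-\gamma)\mu_J^*>0$. This collection is deterministic. Define
$$\bar k=d+\max_{J\in\mathscr C}|J|,\qquad H=\bar k+\log|\mathscr C| .$$

The following heuristic explains the rates and is not used in the proofs. A choice among $e^H$ models can move the standardized residual by about $\sqrt H$ in one direction. Suppose that most columns have correlation $r$ with this direction. Their largest squared statistic gains about $r\sqrt{H\ell}$ from the bias. It loses about $r^2\ell$ because less of each column is independent of the others. The sparse Riesz condition forces $r^2=O(1/s)$, so the best net gain has order $\min\{H,\sqrt{H\ell/s}\}$.

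## 3 An example

**Theorem 1.** *There are positive constants $c_0$ and $M_0$, depending only on $c_*,c^*,\gamma$, with the following property. Suppose that $(\log p)^3=o(n)$, $h\to\infty$ and $h\le\sqrt{\log p}$. Then there are a design $X$ and a set $\mathcal I$ such that, when $\beta_j=\beta_*$ for all $j\in\mathcal I$:*

*(a) $d\le H\le h$, and the sparse Riesz condition of order $\lceil(\log p)/h\rceil$ holds.*

*(b) With probability tending to one, simultaneously for all $\beta_*\ge M_0\sigma\sqrt{(\log p)/n}$ and all $0\le a\le c_0h$, the model $\widehat{\mathcal I}$ consists of $\mathcal I$ and exactly two false variables, and $\mathrm{IC}(\widehat{\mathcal I})>\mathrm{IC}(\mathcal I)$.*

The last inequality shows that the criterion itself prefers the true model. The error is caused by the search.

We describe the design with columns of unit length. Choose $\delta\in(0,1/2]$ with $[1-\delta,1+\delta]\subset[c_*,c^*]$, and put $\rho=\delta/2$ and $\alpha=1+\rho/4$. Let $q$ be a large fixed integer and let $k=\lfloor h/\{3(q+2)\}\rfloor$. Take orthonormal vectors
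$$v,\quad w,\quad g_i,\quad g_i^+,\quad g_i^-,\quad f_{i1},\dots,f_{iq}\qquad(1\le i\le k).$$
There are three kinds of columns.

* The *true variables* are the $d=qk$ vectors $f_{it}$.
* Block $i$ has two *decoys*,
$$u_i^\pm=\frac\alpha q\sum_{t=1}^q f_{it}+\sqrt\rho\,g_i+\nu g_i^\pm-\frac w{\sqrt{qk}},$$
where $\nu>0$ makes the length one. The true variables and the decoys form the *core*.
* The other columns form the *bulk*. They are divided as evenly as possible into groups $N_+$ and $N_-$, with
$$x_j=\sqrt{1-r^2}\,e_j+r\,\frac{w\pm\sqrt7\,v}{\sqrt8},\qquad j\in N_\pm .$$

The $e_j$ are independent uniform unit vectors in the orthogonal complement of the orthonormal vectors listed above. The proof ends by fixing one realization of them. Finally,
$$M=\sqrt{\lambda_0},\qquad \omega=\rho+\nu^2+\frac1q,\qquad B=\frac\nu\omega\sqrt{\frac k{\pi q}},\qquad r=\frac{\sqrt8\,B}{5M}.\tag{2}$$

The directions shared within the two bulk groups have inner product $-3/4$, and both have a positive component along $w$. A bias along $w$ therefore helps both groups to enter, while variables from opposite groups support each other once they are in the model.

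## 4 Main theoretical result

Fix $\tau\in(0,1)$ and $\Lambda\ge3$. We use the following conditions.

**C1** (Design). The sparse Riesz condition of order $s$ holds, with $K\bar k\le s\le p^{1-\tau}$.

**C2** (Signal). $\beta_*\ge M_0\sigma\sqrt{(H+\log p)/n}$.

**C3** (Penalty). $\lambda\le\Lambda\log p$, $a\to\infty$, and
$$a\ge C_0\min\Big\{H,\ \sqrt{H(\log p)/s}\Big\}.$$

**Theorem 2.** *There are constants $C_0,K,M_0$, depending only on $c_*,c^*,\gamma,\tau,\Lambda$, such that C1–C3 imply $P\{\widehat{\mathcal I}=\mathcal I\}\to1$.*

We take $M_0$ large enough for both theorems. For $R\ge K$, let $\mathcal P(h,R)$ be the class of triples $(X,\beta,\sigma)$ with $H\le h$ that satisfy C2, and C1 with $s=\lceil RH\rceil$. Both $h\in(0,\infty]$ and $R$ may depend on $n$.

**Theorem 3.** *Suppose that $(\log p)^3=o(n)$, $\lambda_0\le\lambda\le\Lambda\log p$, and*
$$a_*=\min\Big\{h,\ \sqrt{(\log p)/R}\Big\}\to\infty .$$
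*Then*
$$\inf_{\mathcal P(h,R)}P\{\widehat{\mathcal I}=\mathcal I\}\ \longrightarrow\ \begin{cases}1&\text{if }a\ge C_0a_*,\\[2pt] 0&\text{if }a\le c_0a_*.\end{cases}$$

**Remark 1.** Assume that $(\log p)^3=o(n)$.

(i) BICP is uniformly consistent over $\mathcal P(h,K)$ if $h\le(\log\log p)/C_0$, and it fails if $h\ge(\log\log p)/c_0$. The example with $h=(\log\log p)/c_0$ has $|\mathscr C|\le(\log p)^{1/c_0}$. Hence the condition $|\mathscr C|=o(\sqrt{\log p})$ in Theorem 3 of AHYZ cannot be relaxed to allow every fixed power of $\log p$.

(ii) Over $\mathcal P(\infty,K)$, the smallest adjustment $\eta_0$ that gives consistency has exact order $(\log p)^{-1/2}$. In particular every fixed $\eta_0>0$ works, with constants chosen for $\Lambda\ge2(1+\eta_0)$. The adjustment required by AHYZ grows with their bound on $\log|\mathscr C|$.

(iii) Let $p\ge n$. Stepwise search with the extended BIC is uniformly consistent over $\mathcal P(\infty,K)$ if $\log p$ is at most a small multiple of $(\log n)^2$. It fails if $\log p$ is at least a large multiple of $(\log n)^2$.

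**Remark 2.** Suppose that $\|\mu\|^2=O(dn\beta_*^2)$ and that the sparse Riesz condition holds at a large multiple of $d$. Theorem 1 and Lemma 2 of AHYZ then give $\bar k=O(d)$ and $H=O(d\log 2d)$. Suppose also that $p\ge n^{1/(1-\tau)}$ and that $s$ has order $n/\log p$, as it does for typical Gaussian matrices. Under C2, Theorem 2 shows that the unadjusted BICP is consistent for all $d=O(n/(\log p)^3)$. This supports the recommendation of AHYZ for designs that are well conditioned far beyond the size of the true model.

**Remark 3.** Theorem 3 concerns the worst case over a class. We do not prove that C3 is necessary at each individual pair $(H,s)$ with $Hs\gg\log p$, and we do not claim that C2 is the weakest signal condition. The constants have not been optimized.

## 5 Appendix

We rescale so that $\|x_j\|=1$ and $\sigma=1$. The smallest nonzero coefficient in absolute value becomes $b=\sqrt n\,\beta_*/\sigma$. Inequalities are asserted for large $n$, and "with high probability" means with probability tending to one. We use the Chernoff bound
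$$P\{\chi_m^2\ge x\}\le2^{m/2}e^{-x/4}.\tag{3}$$

Under the sparse Riesz condition of order $|J\cup\mathcal I|$, if $\mathcal I\not\subset J$ then
$$\|P_J^\perp\mu\|^2\le d(\mu_J^*)^2/c_*,\qquad \mu_J^*\ge c_*b .\tag{4}$$
This is Lemma 1 of AHYZ. With $A=\mathcal I\setminus J$, it follows from
$$c_*\|\beta_A\|^2\le\|P_J^\perp\mu\|^2=\sum_{j\in A}\beta_jx_j'P_J^\perp\mu\le\|\beta_A\|\sqrt{|A|}\,\mu_J^*.$$

Both bounds need the following lemma, which adapts the first two steps in the proof of their Theorem 2.

**Lemma 1.** *Suppose that the sparse Riesz condition of order $\bar k$ holds, that $\lambda\le\Lambda\ell$ and $d\lambda\le c_*n/20$, and that C2 holds with $M_0$ large. With high probability, $\|\varepsilon\|^2\le2n$ and*
$$|z_{j|J}|\le2\sqrt{H+\ell}\qquad\text{for all }J\in\mathscr C,\ j\notin J.\tag{5}$$
*On this event Stage I stays in $\mathscr C$, without stopping, until it reaches a model $J_0\supset\mathcal I$.*

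**Proof of Lemma 1.** The probability that (5) fails is at most $e^Hp\,e^{-2(H+\ell)}\to0$. Let $J\in\mathscr C$ with $\mathcal I\not\subset J$. By (4) and (5), the variable chosen at $J$ satisfies
$$\mu_{j|J}\ge\mu_J^*-4\sqrt{H+\ell}\ge(1-\gamma)\mu_J^*,$$
and it lowers RSS by at least $(\mu_J^*)^2/4$. The right side of (1) is at most
$$\frac\lambda n\big\{2d(\mu_J^*)^2/c_*+4n\big\}\le(\mu_J^*)^2/10+4\lambda<(\mu_J^*)^2/4 .$$
Hence the variable passes. □

**Proof of Theorem 1.** The constants in $O(1/q)$ and $O(q^{-1/2})$ below are absolute, and $q$ is chosen large in terms of $\delta$ and $\gamma$. Put $s=\lceil\ell/h\rceil\ge h$. By (2), $r^2\le k/(q\ell)\le h/(q^2\ell)$. Thus
$$r\to0,\qquad sr^2\le2/q^2,\qquad dr^2\le1/q^2 .\tag{6}$$

*Step 1. We prove (a).* With high probability
$$\max_{i\ne j}|e_i'e_j|\le3\sqrt{\ell/n},\tag{7}$$
and we assume this from now on. Take any $s$ columns and subtract the identity from their Gram matrix. The core block has norm at most $\rho+O(q^{-1/2})$. The bulk block has norm at most $s(r^2+3\sqrt{\ell/n})\le2/q^2+o(1)$. The block between core and bulk has Frobenius norm at most $r\sqrt{s/q}$. The total is less than $\delta$, which proves the sparse Riesz condition.

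Let $J$ be a subset of the core with $\mathcal I\not\subset J$, and let $j$ be in the bulk. The vector $P_J^\perp\mu$ lies in the span of the core, and the projection of $x_j$ on that span has length at most $r$. Using (4) with $1-\delta$ in place of $c_*$, and then (6), we get
$$\mu_{j|J}\le2r\|P_J^\perp\mu\|\le(3/q)\,\mu_J^*<(1-\gamma)\mu_J^* .\tag{8}$$
So every member of $\mathscr C$ lies in the core, and $H\le3(q+2)k\le h$.

*Step 2. We follow Stage I until it has found $\mathcal I$.* Let $J$ consist of some true variables and at most one decoy from each block. Let $\phi_i$ be the fraction of the true variables of block $i$ that are not in $J$.

Project out the true variables in $J$. The decoys in $J$ then have a Gram matrix whose difference from the identity has absolute row sums $O(1/q)$. Their inner products with the remaining signal are $b\alpha\phi_i$. Their least squares coefficients are therefore $b\{\alpha\phi_i+O(1/q)\}$. Taking inner products with the residual gives the following values, each with error $O(1/q)$.

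| Column $j\notin J$ | $x_j'P_J^\perp\mu/b$ | $x_j'P_J^\perp x_j$ |
|---|---|---|
| true variable | $1$ | $1$ |
| decoy of a block $i$ with no decoy in $J$ | $\alpha\phi_i$ | $1$ |
| second decoy of block $i$ | $\alpha\phi_i(1-\rho)$ | $1-\rho^2$ |

Note that $\alpha=1+\rho/4$ and $\alpha\sqrt{(1-\rho)/(1+\rho)}\le1-\rho/4$. Lemma 1 applies, and for large $M_0$ the bound (5) is less than $\rho b/32$. In view of (8), the first $k$ steps take one decoy from each block, and the next $d$ steps take the true variables. The resulting model is $J_0$.

When a decoy of block $i$ is chosen, the statistics of its two decoys have equal denominators. Their numerators are positive and differ by $\nu(g_i^+-g_i^-)'\varepsilon$. The search therefore takes the one with the larger value of $(g_i^\pm)'\varepsilon$.

*Step 3. We compute the bias.* Let $\tilde u_i$ be the chosen decoy of block $i$ after $\mathcal I$ is projected out. These vectors have Gram matrix $(\rho+\nu^2)I_k+\mathbf 1\mathbf 1'/(qk)$, and $\tilde u_i'w=-1/\sqrt{qk}$. Hence
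$$P_{J_0}w=-\frac1{\omega\sqrt{qk}}\sum_i\tilde u_i,\qquad \|P_{J_0}w\|^2=\frac1{q\omega}.$$
The maximum of two independent standard normal variables has mean $1/\sqrt\pi$. It follows that
$$w'P_{J_0}^\perp\varepsilon=B+O_P(1).\tag{9}$$

Put $U=r^2M$. By (2), $rB/\sqrt8=5U/8$ and $UM=8B^2/25\to\infty$. Consequently $r$, $1/M$ and $\ell/\sqrt n$ are all $o(U)$. We write $\approx$ for equality up to $U\{O(1/q)+o_P(1)\}$, uniformly in $j$.

Represent the $e_j$ as normalized Gaussian vectors and condition on $\varepsilon$. This shows that the $e_j'\varepsilon$ differ from independent standard normal variables by $O_P(\ell/\sqrt n)$, uniformly in $j$. Their extremes in each group are thus $\pm M+O_P(1/M)$. For $\xi_j=\sqrt{1-r^2}\,e_j'\varepsilon$ we obtain, in each of $N_+$ and $N_-$,
$$\max_j\xi_j\approx M-U/2,\qquad \min_j\xi_j\approx-M+U/2 .\tag{10}$$

Choose $c_0$ so that $c_0h\le UM/8$. Then $M\le\sqrt\lambda\le M+U/16$. Every model considered below contains $\mathcal I$ and has $\mathrm{RSS}=n+O_P(\sqrt n)$. For a false variable, (1) therefore compares $|z_{j|J}|$ with $\sqrt\lambda+o_P(U)$.

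*Step 4. Exactly two bulk variables enter.* After $J_0$ is projected out, the bulk columns have squared length $1-O(r^2/q)$. Their inner products are $r^2$ within a group and $-3r^2/4$ between groups, with error $r^2\{O(1/q)+o(1)\}$.

The remaining decoys do not compete. Indeed, let $J\supset\mathcal I$ consist of core variables and at most two bulk variables. The projection of $\varepsilon$ on the core has length $O_P(\sqrt d)$. The bulk variables in $J$ have coefficients $O_P(M)$, and their projections on the core have length at most $r$. Hence, uniformly over such $J$,
$$|z_{j|J}|=O_P(\sqrt d+rM)=o_P(M)\qquad\text{for every decoy }j\notin J.\tag{11}$$

By (9), $z_{j|J_0}\approx\xi_j+5U/8$ in the bulk. By (10), the largest absolute value is $\approx M+U/8$. It is attained at some $j_1$ with $\xi_{j_1}\approx M-U/2$, and this variable passes. For $J_1=J_0\cup\{j_1\}$ we have
$$z_{j|J_1}\approx\begin{cases}\xi_j-3U/8&\text{in the group of }j_1,\\ \xi_j+11U/8&\text{in the other group.}\end{cases}$$
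The largest absolute value is now $\approx M+7U/8$. It is attained at some $j_2$ in the other group with $\xi_{j_2}\approx M-U/2$, and this variable also passes.

For $J_2=J_1\cup\{j_2\}$, both groups have $z_{j|J_2}\approx\xi_j+3U/8$. Up to the stated error, all absolute values are at most $M-U/8$. Stage I therefore stops at $J_2$.

*Step 5. Both survive Stage II.* Consider any model between $\mathcal I\cup\{j_1,j_2\}$ and $J_2$. Deleting a decoy raises RSS by $o_P(M^2)$, by (11). Deleting $j_1$ or $j_2$ raises it by $M^2\{1+o_P(1)\}$. Deleting a true variable raises it by at least $(\sqrt{c_*}\,b-\|P_{J_2}\varepsilon\|)^2$, which exceeds $4M^2$ with high probability. So the decoys are deleted one after another.

In the remaining model the bias (9) is absent. Since $x_{j_1}'\varepsilon\approx x_{j_2}'\varepsilon\approx M-U/2$, we find
$$z_{j_1|\mathcal I\cup\{j_2\}}\approx z_{j_2|\mathcal I\cup\{j_1\}}\approx M-U/2+3U/4=M+U/4 .$$
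Both variables pass, as do the true variables, and $\widehat{\mathcal I}=\mathcal I\cup\{j_1,j_2\}$. Adding the squares of the two successive statistics $M-U/2$ and $M+U/4$ gives
$$n\log\frac{\mathrm{RSS}(\mathcal I)}{\mathrm{RSS}(\widehat{\mathcal I})}=2M^2-UM\{1/2+O(1/q)+o_P(1)\}.$$
This is less than $2\lambda$ with high probability, so $\mathrm{IC}(\widehat{\mathcal I})>\mathrm{IC}(\mathcal I)$.

The events used above do not depend on $b$ or $a$. By Fubini's theorem there is a realization of the $e_j$ that satisfies (7) and for which their conditional probability tends to one. □

The proof of Theorem 2 uses two more lemmas. Both concern at most $p$ unit vectors $x_j$ such that the Gram matrix of any $s$ or fewer has eigenvalues in $[c_*,\kappa]$, where $\kappa\ge1$ is fixed.

**Lemma 2.** *(a) If $W=\sum_i\|u_i\|^2$ and $\kappa W/t^2\le s$, then at most $\kappa W/t^2$ indices $j$ satisfy $\sum_i(x_j'u_i)^2>t^2$.*

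*(b) If $\Pi$ is an orthogonal projection of rank $m$ and $\theta\ge2\kappa/s$, then at most $7s\exp\{4\kappa m/(s\theta)\}$ indices $j$ satisfy $\|\Pi x_j\|^2\ge\theta$.*

**Proof of Lemma 2.** (a) The sum of $\sum_i(x_j'u_i)^2$ over any $s$ or fewer indices is at most $\kappa W$. So fewer than $s$ indices satisfy the inequality, and summing over all of them gives the bound.

(b) Let $u$ be a uniform unit vector in the range of $\Pi$. By (a), at most $s$ indices have $(x_j'u)^2>\kappa/s$. Put $x=\kappa/(s\theta)\le1/2$ and let $g\sim N(0,I_m)$. If $\|\Pi x_j\|^2\ge\theta$, then
$$P\{(x_j'u)^2>\kappa/s\}\ge P\{g_1^2>x\|g\|^2\}\ge P\{g_1^2>4mx\}\,P\Big\{\sum_{i\ge2}g_i^2\le2m\Big\}\ge\frac{e^{-4mx}}7 .$$
The last step uses Markov's inequality and $P\{|g_1|>t\}\ge\sqrt{2/\pi}\,e^{-t^2-1}$. Summing over $j$ proves (b). □

For $a\to\infty$ with $a\le\ell$, define
$$T=\sqrt{\lambda_0+a/2},\qquad \Delta=T-\sqrt{\lambda_0+a/4}.$$
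Then $3\ell/2\le T^2\le3\ell$ and $a/(8T)\le\Delta\le a/(8\sqrt\ell)$. The union bound gives, with high probability,
$$\max_j|x_j'\varepsilon|\le T-\Delta .\tag{12}$$
Call a nonempty set $F$ *self-supporting* if $|z_{j|F\setminus\{j\}}|\ge T$ for every $j\in F$.

**Lemma 3.** *There is $c_1>0$, depending only on $c_*$ and $\kappa$, such that with high probability no self-supporting set has size at most $c_1sa^2/\ell^2$.*

**Proof of Lemma 3.** Let $G$ be the Gram matrix. For a set $F$ of size $m$ in the stated range, let $\hat b=G_F^{-1}X_F'\varepsilon$. Then $z_{j|F\setminus\{j\}}=\hat b_j\|P^\perp_{F\setminus\{j\}}x_j\|$. If $F$ is self-supporting, then $|\hat b_j|\ge T$ for all $j\in F$, so
$$\|P_F\varepsilon\|^2\ge c_*\|\hat b\|^2\ge c_*mT^2 .\tag{13}$$
By (3), this has probability at most $p^{-c_*m/4}$ for a fixed $F$. We shall show that, with high probability and for all $m$ in the range, every self-supporting set of size $m$ belongs to a deterministic family of at most $p^{c_*m/8}$ sets. Summing over $m\ge1$ then proves the lemma.

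*Step 1. We define a graph and two events.* Put
$$L=\lceil64/c_*\rceil,\qquad D=3L\sqrt{\ell/c_*},\qquad \theta=c_*\Delta/(DL^{3/2})<1 .$$
Since $\theta$ has order $a/\ell$, we have $\kappa^2/\theta^2\le\ell^2$. For small $c_1$ we also have $\kappa^2m/\theta^2\le s$. We may assume that the range contains $m=1$, as otherwise there is nothing to prove.

Join $i$ and $j$ if $|G_{ij}|>\theta$. By Lemma 2(a), all degrees are at most $\ell^2$. By walking around a spanning tree, we see that a vertex lies in at most $\ell^{4t}$ connected sets of size $t$.

The following two statements hold with high probability.

(i) $\|P_F\varepsilon\|^2\le9|F|\ell$ for all $F$.

(ii) Every connected set $A$ of size at most $\min(L,s)$ contains some $j$ with $|z_{j|A\setminus\{j\}}|\le T-\Delta$.

Statement (i) follows from (3). For singletons, (ii) is (12). If $|A|\ge2$, the correlation matrix of the $z_{j|A\setminus\{j\}}$ is $G_A^{-1}$ rescaled to unit diagonal, so its eigenvalues are at least $c_*/\kappa$. The sum and the difference of two of these statistics thus have variances at most $2(2-c_*/\kappa)$. The probability that both statistics exceed $\sqrt{\lambda_0}$ in absolute value is therefore at most
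$$2\exp\{-\lambda_0/(2-c_*/\kappa)\}\le p^{-1-c}$$
for a constant $c>0$. There are at most $Lp\ell^{4L}$ sets $A$, which proves (ii).

*Step 2. Each small component needs outside support.* Fix $\varepsilon$ satisfying (i) and (ii), and a self-supporting set $F$ of size $m$. Let $A$ be a connected component of $F$ with $|A|\le L$. Put $Y=G_{A,F\setminus A}\hat b_{F\setminus A}$. The normal equations give $\hat b_A=G_A^{-1}(X_A'\varepsilon-Y)$. For the index $j$ in (ii),
$$T\le|\hat b_j|\,\|P^\perp_{A\setminus\{j\}}x_j\|\le T-\Delta+\|Y\|/c_* .$$
Hence some $i\in A$ satisfies
$$\Big|\sum_{j\in F\setminus A}G_{ij}\hat b_j\Big|\ge c_*\Delta/\sqrt L=DL\theta .\tag{14}$$
Every $G_{ij}$ in this sum has absolute value at most $\theta$.

*Step 3. A short integer vector locates most components.* Round the numbers $\hat b_j/D$, independently and without bias, to neighbouring integers $\zeta_j$. Put $\zeta_j=0$ outside $F$. Probabilities in this step refer only to the rounding. We have
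$$E|\zeta_j|=|\hat b_j|/D,\qquad \mathrm{Var}\,\zeta_j=\mathrm{Var}\,|\zeta_j|\le|\hat b_j|/D.$$
By (i), $\|\hat b\|^2\le9m\ell/c_*$. Therefore $E\|\zeta\|^2\le m/L^2+m/L\le2m/L$. Define
$$\mathcal N(\zeta)=\Big\{i:\ \Big|\sum_jG_{ij}\zeta_j\Big|>\theta\ \text{ or }\ \sum_jG_{ij}^2|\zeta_j|>\theta^2\Big\}.$$
This set contains the support of $\zeta$.

Let $A$ and $i$ be as in (14), and put
$$S=\sum_{j\in F\setminus A}G_{ij}\zeta_j,\qquad Q=\sum_{j\in F\setminus A}G_{ij}^2|\zeta_j|,\qquad V=EQ .$$
If $A$ misses $\mathcal N(\zeta)$, then $\zeta_A=0$, $|S|\le\theta$ and $Q\le\theta^2$. On the other hand, $\mathrm{Var}\,Q\le\theta^2V$, $\mathrm{Var}\,S\le V$ and $|ES|\ge L\theta$. Apply Chebyshev's inequality to $Q$ if $V\ge L\theta^2$, and to $S$ otherwise. In both cases $A$ misses $\mathcal N(\zeta)$ with probability at most $4/L$.

At most $m/L$ components have more than $L$ elements. So there is an integer vector $\zeta$ with
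$$\|\zeta\|^2+\#\{\text{components of }F\text{ that miss }\mathcal N(\zeta)\}\le7m/L .\tag{15}$$

*Step 4. We count.* The sets $F$ of size $m$ that satisfy (15) for some integer vector $\zeta$ form a deterministic family. Since $\|\zeta\|_1\le\|\zeta\|^2$, there are at most $(3p+1)^{7m/L}$ ways to specify $\zeta$ together with one vertex of each missed component.

Apply Lemma 2(a) first to the vector $X\zeta$, and then to the vectors $|\zeta_j|^{1/2}x_j$. This gives $|\mathcal N(\zeta)|\le2\kappa^2m/\theta^2\le2m\ell^2$. One vertex of each remaining component can thus be specified in at most $(2e\ell^2)^m$ ways. The sizes of the components can be chosen in at most $2^m$ ways, and then the components themselves in at most $\ell^{4m}$ ways. The product is at most $p^{8m/L}\le p^{c_*m/8}$. □

**Proof of Theorem 2.** We choose $C_0\ge4$ large first, then $K$, and then $M_0$.

*Step 1. We reduce to an event about the noise.* Lemma 2(b), with $\Pi=I_n$ and $\theta=1$, gives $p\le7s\exp(4c^*n/s)$. By C1,
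$$s\ell\le5c^*n/\tau .\tag{16}$$
For large $K$ this implies $d\lambda\le c_*n/20$. By Lemma 1, with high probability Stage I reaches some $J_0\in\mathscr C$ with $J_0\supset\mathcal I$.

A *chain of length $m$* consists of any such $J_0$ and models $J_i=J_{i-1}\cup\{j_i\}$, $1\le i\le m$, where each $j_i$ passes given $J_{i-1}$. For an integer $m_0\ge1$, let $\mathcal B$ be the event that at least one of the following occurs.

(B1) There is a chain of length $m_0$.

(B2) There are a chain of length $m<m_0$ and a nonempty $F\subset J_m\setminus\mathcal I$ such that every $j\in F$ passes given $\mathcal I\cup(F\setminus\{j\})$.

We show that $P(\mathcal B)\to0$ for a suitable $m_0$. Lowering $\lambda$ enlarges $\mathcal B$. Also $H\le2\bar k\ell\le2s\ell/K$, so C3 remains true with $\min(a,\ell)$ in place of $a$ if $K\ge2C_0^2$. We may therefore assume $a\le\ell$ until Step 5. Put
$$m_0=\begin{cases}1&\text{if }a\ge4H,\\ \lceil4H/(\tau\ell)\rceil&\text{if }a<4H,\end{cases}\qquad E_0=32H/\tau+a .$$
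For large $K$ we have $\bar k+m_0\le s/2$.

There are at most $e^{6H/\tau}$ models obtained by adding fewer than $m_0$ variables to a member of $\mathscr C$. Each has at most $2H$ elements. By (3), with probability at least $1-e^{-a/4}$ they all satisfy
$$\|P_J\varepsilon\|^2\le E_0 .\tag{17}$$

*Step 2. The case $a\ge4H$.* Here we use the Bonferroni argument of AHYZ. Their Lemma 3 states that, uniformly in $t>0$ as $f\to\infty$,
$$P\big\{F_{1,f}>f(e^{2t^2/(f-1)}-1)\big\}\le\{1+o(1)\}\,e^{-t^2}/(\sqrt\pi\,t).$$
For fixed $J\supset\mathcal I$ with $|J|\le\bar k$, take $f=n-|J|-1$ and $t^2=\lambda(f-1)/(2n)$. By (16), $t^2=\lambda/2-O(1)$. A fixed $j$ thus passes given $J$ with probability $O(e^{-a/2}/p)$.

On $\mathcal B$, some $j$ passes given some $J$ with $\mathcal I\subset J\subset J_0$. There are at most $2^{\bar k}|\mathscr C|\le e^H$ such sets $J$. Hence $P(\mathcal B)=O(e^{H-a/2})\to0$.

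*Step 3. The case $a<4H$: we exclude (B2).* Now $H\to\infty$ and $E_0\le36H/\tau$. Condition C3 gives
$$\frac Hs\le\frac{a^2}{C_0^2\ell}\le\frac a{C_0^2},\qquad \frac\ell s\le\frac{4a}{C_0^2}.\tag{18}$$

The event $\mathcal B$ depends only on the direction of $P_{\mathcal I}^\perp\varepsilon$. It is therefore independent of $\mathcal A=\{\|P_{\mathcal I}^\perp\varepsilon\|^2\ge n-d\}$, whose probability tends to $1/2$. It suffices to prove $P(\mathcal A\cap\mathcal B)\to0$.

On $\mathcal A$ and (17), every test (1) involved in $\mathcal B$ has $\mathrm{RSS}(J)\ge n-d-E_0$. By (16) and (18), for large $C_0$, passing such a test implies
$$z_{j|J}^2\ge\lambda-\lambda(\lambda+d+E_0)/n\ge\lambda-a/2=T^2 .\tag{19}$$

For $j\notin\mathcal I$ let $\bar x_j=P_{\mathcal I}^\perp x_j/\|P_{\mathcal I}^\perp x_j\|$. By taking Schur complements, we see that these vectors satisfy the assumption of Lemmas 2 and 3, with $\kappa=c^*/c_*$ and order $s-d\ge s/2$. By (19), a set $F$ as in (B2) is self-supporting for them. By (13), (17) and (18),
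$$|F|\le\frac{E_0}{c_*\ell}\le\frac{36}{\tau c_*C_0^2}\cdot\frac{sa^2}{\ell^2}.$$
For large $C_0$, Lemma 3 excludes this with high probability.

*Step 4. The case $a<4H$: we exclude (B1).* For $J\supset\mathcal I$ put $\Pi_J=P_J-P_{\mathcal I}$, so that
$$z_{j|J}=\frac{\bar x_j'\varepsilon-\bar x_j'\Pi_J\varepsilon}{\sqrt{1-\|\Pi_J\bar x_j\|^2}} .$$
Let $\vartheta=\Delta/(2T)\ge a/(48\ell)$. Call $j\notin J$ *exceptional for $J$* if
$$|\bar x_j'\Pi_J\varepsilon|>\Delta/2\qquad\text{or}\qquad\|\Pi_J\bar x_j\|^2\ge\vartheta .$$
Suppose that (12) holds for the $\bar x_j$. If $j$ is not exceptional, then $|z_{j|J}|\le T\sqrt{1-\vartheta}<T$. By (19), each variable added in a chain as in (B1) is therefore exceptional for the preceding model.

Let $|J|\le s/2$ and $\|\Pi_J\varepsilon\|^2\le E_0$. For large $C_0$, (18) gives $4\kappa E_0/\Delta^2\le s-d$ and $\vartheta\ge2\kappa/(s-d)$. By the two parts of Lemma 2, the number of exceptional indices is at most
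$$s+7se^{4\kappa/\vartheta}\le8p^{1-\tau+192\kappa/a}\le p^{1-\tau/2}.\tag{20}$$

Let $Z_m$ count the sequences $(J_0,j_1,\dots,j_m)$, with $\mathcal I\subset J_0\in\mathscr C$, such that for every $i\le m$
$$\|\Pi_{J_{i-1}}\varepsilon\|^2\le E_0,\qquad j_i\text{ is exceptional for }J_{i-1},\qquad |z_{j_i|J_{i-1}}|\ge T .$$
For a fixed sequence, all these conditions except $|z_{j_m|J_{m-1}}|\ge T$ are determined by $\Pi_{J_{m-1}}\varepsilon$. The variable $z_{j_m|J_{m-1}}$ is standard normal and independent of that vector. Its absolute value exceeds $T$ with probability at most $1/p$. Conditioning on $\Pi_{J_{m-1}}\varepsilon$ and using (20) gives $EZ_m\le p^{-\tau/2}EZ_{m-1}$ for $m\le m_0$. Thus
$$EZ_{m_0}\le e^Hp^{-\tau m_0/2}\le e^{-H}\to0 .$$
Together with Step 3, this proves $P(\mathcal B)\to0$.

*Step 5. We conclude.* Return to the original penalty, keeping $m_0$ and $E_0\le32H/\tau+\ell$ as above. Outside $\mathcal B$, Stage I stops fewer than $m_0$ steps after $J_0$. With high probability its final model satisfies (17).

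Let $J$ lie between $\mathcal I$ and that final model. Deleting a true variable from $J$ raises RSS by at least $(\sqrt{c_*}\,b-\sqrt{E_0})^2$. By C2 with large $M_0$, this exceeds $4\lambda\ge(e^{\lambda/n}-1)\mathrm{RSS}(J)$. So Stage II never deletes a true variable.

Stage II therefore ends at a model $\mathcal I\cup F$ in which every variable passes given the others. Since (B2) does not occur, $F$ is empty. □

**Proof of Theorem 3.** Every member of $\mathcal P(h,R)$ has $\min\{H,\sqrt{H\ell/s}\}\le a_*$. If $a\ge C_0a_*$, Theorem 2 applies to every sequence of members, which gives the first limit.

For the second limit, apply Theorem 1 with $a_*$ in place of $h$, and with $\beta_*$ satisfying C2. The example has $H\le a_*\le h$ and $\lceil RH\rceil\le\lceil\ell/a_*\rceil\le p^{1-\tau}$. It therefore belongs to $\mathcal P(h,R)$. □
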